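# Coulomb gas on a circle with large external charges: a short proof of the free energy expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ unit charges on a circle at a fixed inverse temperature $\beta>0$. They move in the field of finitely many point charges which have fixed positions, are proportional to $N$, and are positive if they lie on the circle. Jokela, Järvinen and Keski-Vakkuri found the leading and next-to-leading terms of the logarithm of the partition function. We give a short proof of their expansion, with a remainder $O(N^{1-\eta})$ for an absolute constant $\eta>0$. The proof allows any number of gaps in the charge distribution, and includes the transitions at which gaps open or merge. It compares the gas with independent Dyson gases in small cells, using one Fourier estimate and Jensen's inequality. We also recover the one-point functions and the limiting height in discrete polynuclear growth with equal weights.

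**Contents.** 1 Introduction · 2 Large $N$ expansion · 3 The boundary and bulk one-point functions · 4 Polynuclear growth · A The neutral gas to next-to-leading order

## 1 Introduction

The Dyson gas with additional point charges appears in string emission from decaying D-branes, in random matrix theory and in growth models. Jokela, Järvinen and Keski-Vakkuri [1] studied it in the limit where the external charges grow in proportion to the number $N$ of particles. They identified the leading term of the free energy with a continuum electrostatic energy. They also computed the next term, which contains the entropy of the charge density, as in Dyson's original argument [2]. Their derivation is a saddle-point analysis, and they point out that its treatment of the fluctuations is not a proof.

For log-gases the leading term is classical [3, 4]. The next term has required much more work. On the line, Shcherbina [5] and Borot and Guionnet [6] obtain it, along with further terms, from loop equations for analytic non-critical potentials. Leblé and Serfaty [7] allow rougher and critical potentials, and use a screening construction and a large deviation principle for point processes; see [8] for quantitative versions. On the circle and on other curves, Johansson and Wolfs [9] reach the constant term when the potential is smooth and the density is strictly positive.

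In this paper we obtain both terms at once by an elementary argument. We cut the circle into equal cells and close each cell into a small circle, so that it carries an exactly solvable Dyson gas. If the position and size of the cells are chosen at random in a suitable way, the energy of *every* neutral configuration is at least the average energy of its cells. This bounds the partition function from above. The same cells, filled independently, bound it from below. No loop equations, screening, large deviations or a priori estimates on the gas are needed. The edges of the support need no separate analysis.

Several of the ideas are borrowed. Averaging over partitions goes back to Conlon, Lieb and Yau [10] and to Graf and Schenker [11]. Averaging over many scales with a positive definite remainder is due to Fefferman and Gregg [12], and was extended to Riesz kernels by Cotar and Petrache [13]. Trial states made of neutral cells that do not interact on average are used in [14, 15], and [15] also compares periodic and free boundary conditions. The step added here is to use the *periodic* interaction inside each cell, with slowly decaying weights on the scales. This gives an inequality with no error term (Lemma 4), whose positive remainder also supplies the fluctuation estimate for the opposite bound.

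Section 2 states the theorem, reduces it to an estimate for a neutral gas, and solves the potential problem. Sections 3 and 4 treat the one-point functions and polynuclear growth. Appendix A proves the estimate for the neutral gas and can be read on its own. We do not address the higher terms, which [1] anticipates without computing. Nor do we repeat the evaluations of the electrostatic energy for two charges given there.

## 2 Large $N$ expansion

Write points of the circle as $e^{it}=e^{2\pi ix}$, with $x\in\mathbb T=\mathbb R/\mathbb Z$. Place charges $\xi_a=\alpha_aN$ at distinct points $w_1,\dots,w_n\in\mathbb C$, and put

$$g(x)=-\log|2\sin\pi x|,\qquad V(x)=-\sum_a\alpha_a\log|e^{2\pi ix}-w_a|,\qquad \mathcal E_\xi=-\sum_{a<a'}\xi_a\xi_{a'}\log|w_a-w_{a'}| .$$

The partition function is

$$Z=\frac1{N!}\int_{\mathbb T^N}e^{-\beta H}\,dx,\qquad H=\sum_{i<j}g(x_i-x_j)+N\sum_iV(x_i)+\mathcal E_\xi .$$

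The electrostatic energy is the following minimum over probability measures on $\mathbb T$:

$$\mathcal E=N^2\min_\mu\Big\{\frac12\iint g(x-y)\,d\mu(x)d\mu(y)+\int V\,d\mu\Big\}+\mathcal E_\xi .$$

We use Frostman's theorem [16, Theorems I.1.3, I.3.3, I.5.1]. The minimizer $\mu$ exists and is unique. Among probability measures of finite energy it is characterized by the existence of a constant $U_0$ such that

$$U:=g*\mu+V\ge U_0\ \text{ on }\mathbb T,\qquad U=U_0\ \text{ on }\Sigma:=\operatorname{supp}\mu. \tag{1}$$

We will see that $\mu$ has a density with respect to $dx$, which we also call $\mu$. Set

$$b=\frac\beta2,\qquad \kappa=1-b+b\log b-\log\Gamma(1+b),\qquad S=N\int_{\mathbb T}\mu\log(N\mu)\,dx .$$

**Theorem 1.** *There is an absolute constant $\eta>0$ with the following property. Fix $\beta>0$, the points $w_a$ and real numbers $\alpha_a$, with $\alpha_a>0$ whenever $|w_a|=1$. Then, as $N\to\infty$,*

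$$\log Z=-\beta\mathcal E+\Big(\frac\beta2-1\Big)S+\kappa N+O(N^{1-\eta}). \tag{2}$$

*If no $w_a$ lies on the circle, the estimate is uniform for bounded $\alpha_a$.*

In the notation of [1], $\rho=N\mu/2\pi$ and $S=\int\rho\log(2\pi\rho)\,dt$. The term $1-b=(2-\beta)/2$ of $\kappa$ is printed there as $(2-\beta)/\beta$. Dyson's formula (9) below shows that this is a misprint. Both correction terms in (2) vanish at $\beta=2$.

### 2.1 Extracting the leading term

By a *charge* $D$ we mean a sum of unit masses at finitely many distinct points, minus a bounded density. Its energy is

$$F(D)=\iint_{x\ne y}g(x-y)\,dD(x)\,dD(y).$$

For $\nu=\sum_{i=1}^N\delta_{x_i}$ and $A\subset\mathbb T$, define the partition function of the neutral gas by

$$K(A)=\frac1{N!}\int_{A^N}e^{-bF(\nu-N\mu)}\,dx .$$

**Proposition 2.** *Let $\mu$ be any probability density on $\mathbb T$ which is Hölder continuous of exponent $1/2$, and whose support $\Sigma$ is $\mathbb T$ or a finite union of arcs. Then both $\log K(\mathbb T)$ and $\log K(\Sigma)$ equal*

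$$(b-1)S+\kappa N+O(N^{1-\eta}).$$

*The implied constant depends only on $\beta$, the Hölder constant and the number of arcs.*

The proof is in Appendix A, and we check below that the equilibrium density satisfies the hypotheses. Expanding $H$ around $N\mu$, as in [7], gives

$$H=\mathcal E+\tfrac12F(\nu-N\mu)+N\sum_i\big(U(x_i)-U_0\big).$$

Hence (1) implies $K(\Sigma)\le e^{\beta\mathcal E}Z\le K(\mathbb T)$, and Theorem 1 follows.

### 2.2 The potential problem

For positive charges the equilibrium density had already been found by Pritsker [17]. We include a short derivation by the standard quadratic equation for the field (compare [18]).

#### 2.2.1 The density

A charge at the origin does not affect $V$, so we omit it from

$$\lambda=\tfrac12\sum_a\alpha_a\big(\delta_{w_a}+\delta_{1/\bar w_a}\big).$$

Put

$$P(\zeta,z)=\frac{\zeta+z}{\zeta-z},\qquad Y_\mu(z)=\int P(\zeta,z)\,d\mu(\zeta),\qquad Y_\lambda(z)=\int P(w,z)\,d\lambda(w),\qquad Y=Y_\mu+Y_\lambda .$$

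On the circle $Y_\lambda=-2i\,dV/dt$. By (1), $\Sigma$ contains no $w_a$, so $V$ is smooth near $\Sigma$. The energy is stationary under the deformation $t\mapsto t+sv(t)$ at $s=0$. Thus, for every smooth $v$,

$$\frac14\iint\big(v(t)-v(t')\big)\cot\frac{t-t'}2\,d\mu\,d\mu=\int v\,\frac{dV}{dt}\,d\mu .$$

Take $v(t)=P(e^{it},z)$ with $|z|\ne1$. The integrand on the left becomes $i\big(1-v(t)v(t')\big)$, so $Y_\mu(z)^2=1-2\int P(\zeta,z)Y_\lambda(\zeta)\,d\mu(\zeta)$. Equivalently,

$$Y(z)^2=R(z):=1+Y_\lambda(z)^2+2\int P(\zeta,z)\big(Y_\lambda(z)-Y_\lambda(\zeta)\big)\,d\mu(\zeta). \tag{3}$$

The pole of the integrand at $z=\zeta$ cancels. So $R$ is rational of degree at most $4n$, with poles only on $\operatorname{supp}\lambda$. It is real on the circle, because $Y(1/\bar z)=-\overline{Y(z)}$.

By (3), $Y_\mu$ is bounded near $\Sigma$, and therefore in the whole disk. Its real part is the Poisson integral of $\mu$. Hence $\mu$ has a density, given almost everywhere by the boundary value of $\operatorname{Re}Y_\mu=\operatorname{Re}Y$. That is,

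$$\mu=\sqrt{\max(R,0)} . \tag{4}$$

The function $\max(R,0)$ is Lipschitz on the circle, since it vanishes off $\Sigma$. Thus $\mu$ is Hölder continuous of exponent $1/2$, and $\Sigma$ is the circle or a union of at most $2n$ arcs. If no $w_a$ is on the circle, (3) bounds the Lipschitz constant uniformly for bounded $\alpha_a$. This verifies the hypotheses of Proposition 2.

The explicit form of the field follows at once. Suppose that $\Sigma\ne\mathbb T$ has endpoints $e_1,\dots,e_{2p}$, and let $Q(z)=\sqrt{\prod_j(z-e_j)}\sim z^p$, with its cut on $\Sigma$. By (3) and (4), the finite zeros and poles of $R$ of odd order are exactly the $e_j$. So $Y/Q$ is rational. It vanishes at infinity, and its principal parts give

$$Y(z)=Q(z)\int\frac{2w\,d\lambda(w)}{Q(w)(w-z)} .$$

The value $Y(\infty)=-1-\lambda(\mathbb C)$, together with the equality of $U$ on the different arcs, gives the equations for the endpoints. This is the solution of [1], written on the disk.

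#### 2.2.2 The energy

Still assuming $\Sigma\ne\mathbb T$, let $G$ be the Green function of the complement of $\Sigma$ in the sphere. Add a charge $\xi_0=-N-\sum_{a\ge1}\xi_a$ at $w_0=\infty$. Put $G_{aa'}=G(w_a,w_{a'})$ for $a\neq a'$. Let $G_{aa}$ be the limit at $w_a$ of $G(z,w_a)+\log|z-w_a|$, or of $G(z,\infty)-\log|z|$ when $a=0$.

By the maximum principle, the total potential in the plane is $NU_0+\sum_{a\ge0}\xi_aG(z,w_a)$. Its regular part at $w_a$ is $W_a=NU_0+\sum_{a'}\xi_{a'}G_{aa'}$, and $W_0=0$. The energy is half the sum of charge times potential, and the total charge is zero. Therefore

$$2\mathcal E=N^2U_0+\sum_{a\ge0}\xi_aW_a=\sum_{a,a'\ge0}\xi_a\xi_{a'}G_{aa'} . \tag{5}$$

## 3 The boundary and bulk one-point functions

Take one charge $\xi=\alpha N>0$ at $w=r\in(0,1]$, and set

$$\chi=\frac{\xi}{N+\xi},\qquad \delta=\frac{1-r}{1+r}.$$

### 3.1 The phase without a gap

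For $r<1$, minimize the energy over *signed* measures of mass one. In Fourier variables the unique minimizer is $\hat\mu(k)=-\alpha r^{|k|}$, $k\ne0$. Its density is smallest at $t=0$, where it equals $1+\alpha-\alpha/\delta$. So it is nonnegative exactly when $\chi\le\delta$, and then

$$\mathcal E=\frac{\xi^2}2\log(1-r^2). \tag{6}$$

For $\chi>\delta$ the energy is strictly larger than the right side of (6).

### 3.2 The phase with a gap

For $\chi>\delta$, define $t_c\in(0,\pi)$, $c$, $\tau$ and $B$ by

$$c^2=\cos^2\frac{t_c}2=\frac{1-\chi^2}{1-\delta^2}\quad(c>0),\qquad \tau=\tan\frac{t_c}2,\qquad B=(1+\alpha)(1-\delta^2)c .$$

Then $\sqrt{\delta^2+\tau^2}=\chi/c$. In the variable $u=(1-z)/(1+z)$ the disk is the right half plane, and $Y_\lambda=\alpha(1-\delta^2)u/(u^2-\delta^2)$. Consider the candidate

$$Y=\frac{Bu\sqrt{u^2+\tau^2}}{u^2-\delta^2},\qquad Y-Y_\lambda=\frac{Bu}{\sqrt{u^2+\tau^2}+\chi/c}.$$

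The second function is holomorphic in the disk, continuous on its closure, and equal to $1$ at $z=0$. On the circle $u=-i\tan(t/2)$. There $Y$ is positive for $t_c<|t|\le\pi$ and imaginary for $|t|<t_c$.

Thus $Y-Y_\lambda=Y_\mu$ for a probability density $\mu$ supported on $|t|\ge t_c$. The derivative $dU/dt=-\frac12\operatorname{Im}Y$ vanishes on this arc, and has the sign of $-t$ in the gap. So (1) holds and $\mu$ is the equilibrium density.

The substitution $u=\tau\sinh\theta$ maps the complement of $\Sigma$ onto the strip $|\operatorname{Im}\theta|<\pi/2$. For a real pole $\theta'$, the Green function of the strip is $-\log|\tanh\frac{\theta-\theta'}2|$. Our two poles are at $u=-1$ and $u=\delta$, which gives

$$G_{00}=-\log c,\qquad G_{01}=\log\frac{1+\chi}{c(1+\delta)},\qquad G_{11}=\log\frac{4\chi}{c(1+\delta)^2}.$$

Substitution in (5) yields

$$\mathcal E=-\frac{(N+2\xi)^2}4\log\frac{1+\chi}{1+\delta}-\frac{N^2}4\log\frac{1-\chi}{1-\delta}+\frac{\xi^2}2\log\frac{4\chi}{(1+\delta)^2}. \tag{7}$$

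Equations (6) and (7) are the bulk energies of [1].

The boundary one-point function is the case $\delta=0$, where $\mu=\alpha\sqrt{\cot^2(t_c/2)-\cot^2(t/2)}$ on $\Sigma$. For this case [1] states the sharper remainder $O(\log N)$. Here Selberg's formula [19, Ch. 4] gives

$$N!\,Z=\prod_{j=0}^{N-1}\frac{\Gamma(bj+2b\xi+1)\,\Gamma(bj+b+1)}{\Gamma(bj+b\xi+1)^2\,\Gamma(b+1)} .$$

By the Stirling and Euler–Maclaurin formulas, $\log Z$ is a linear combination of $N^2\log N$, $N^2$, $N\log N$ and $N$, up to $O(\log N)$. Theorem 1 identifies the coefficients, so the sharper remainder follows as well.

## 4 Polynuclear growth

Fix $0<r<1$. Fill an $m\times m$ array with independent entries taking the value $k\ge0$ with probability $(1-r^2)r^{2k}$. The height $h_m$ of the level-1 path in the associated growth model is the largest sum of entries along an up/right path between opposite corners. The standard Toeplitz formula [20, 19] states that

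$$\Pr(h_m\le N)=(1-r^2)^{m^2}Z,$$

where $Z$ has $\beta=2$ and a single charge $\xi=m$ at $w=r$. Theorem 1 therefore gives

$$\log\Pr(h_m\le N)=m^2\log(1-r^2)-2\mathcal E+O(m^{1-\eta}), \tag{8}$$

uniformly for $N/m$ in a compact subset of $(0,\infty)$. Let $x_c=2r/(1-r)$. The energy is (7) for $N<x_cm$, and (6) for $N\ge x_cm$. In the second case the main terms of (8) cancel.

This also proves that $h_m/m\to x_c$ in mean, as suggested by the height estimate of [1]. For $x<x_c$, (8) and the last sentence of Section 3.1 give $\Pr(h_m\le xm)\to0$. Hence $\mathrm E(x_c-h_m/m)_+\to0$, and it remains to show that $\mathrm Eh_k\le x_ck$ for every $k$.

Suppose that this fails for some $k$. The height $h_{jk}$ is at least the sum of the heights of $j$ independent diagonal blocks of size $k$. By Chernoff's bound, $\Pr(h_{jk}\le\lceil x_cjk\rceil)$ then decays exponentially in $j$. This contradicts (8).

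The limit is originally due to Johansson [21], and finer tail expansions are known in this determinantal case [22].

## A The neutral gas to next-to-leading order

We now prove Proposition 2. Since $K(\Sigma)\le K(\mathbb T)$, we need an upper bound for $K(\mathbb T)$ and a lower bound for $K(\Sigma)$. We may take $N$ large. The letter $C$ denotes constants with the dependence allowed in the proposition; in Section A.2 they are absolute. We write $\hat D(k)=\int e^{-2\pi ikx}\,dD(x)$.

### A.1 Dyson gas in cells

The only exact result that we use is Dyson's integral, valid for all $\beta>0$ [2], [19, Ch. 4]:

$$Z^0_L:=\frac1{L!}\int_{\mathbb T^L}e^{-b\sum_{i\ne j}g(x_i-x_j)}\,dx=\frac{\Gamma(1+bL)}{L!\,\Gamma(1+b)^L}=e^{(b-1)L\log L+\kappa L+O(1)} . \tag{9}$$

The last step is Stirling's formula, and $Z^0_0=1$.

For an integer $M\ge4$ and $s\in\mathbb T$, divide the circle into the cells $I_j=s+[j/M,(j+1)/M)$, $0\le j<M$. For a charge $D$ with $L$ point masses, define

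$$F_{M,s}(D)=\sum_j\iint_{I_j\times I_j,\ x\ne y}g\big(M(x-y)\big)\,dD(x)\,dD(y)-L\log M .$$

Different cells do not interact, and each cell is a circle of length $1/M$. Put $N_j=\nu(I_j)$ and $S_{M,s}=\sum_jN_j\log(MN_j)$. We integrate over the configurations with prescribed occupation numbers, rescale each cell, and apply (9) to the nonempty ones:

$$\frac1{N!}\int_{\{N_j\}}e^{-bF_{M,s}(\nu)}\,dx=M^{(b-1)N}\prod_jZ^0_{N_j}=e^{(b-1)S_{M,s}+\kappa N+O(\min(M,N))}. \tag{10}$$

Since $g$ has mean zero, a density which is constant on each cell does not contribute to $F_{M,s}$. The density $N\mu$ is within $CNM^{-1/2}$ of a constant on each cell, so its potential in $F_{M,s}$ is at most $CNM^{-3/2}$ in absolute value. Hence

$$\big|F_{M,s}(\nu-N\mu)-F_{M,s}(\nu)\big|\le CN^2M^{-3/2}. \tag{11}$$

### A.2 Averaging over cells

Put $\gamma(u)=1/(2|u|)$ for $u\ne0$ and $\gamma(0)=0$, so that $\hat g(k)=\gamma(k)$. For $u\in\mathbb R$ and $m\in\mathbb Z$, let

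$$\sigma(u)=\Big(\frac{\sin\pi u}{\pi u}\Big)^2,\qquad \Delta(u,m)=\sigma(u-m)\big(\gamma(u)-\gamma(m)\big).$$

Then $\Delta(u,0)\ge0$. For $m\ne0$ we have

$$|\Delta(u,m)|\le\frac C{(1+|u|)(1+|m|)(1+|u-m|)} .$$

For $|u|\ge\frac12$ this follows from $|\gamma(u)-\gamma(m)|\le|u-m|/(2|um|)$. For $|u|<\frac12$ it follows from $\sigma(u-m)\le4u^2/m^2$. Summing over either variable costs only a logarithm, so

$$\sum_{m\ne0}|\Delta(u,m)|\le\frac C{(1+|u|)^{3/2}},\qquad \frac1M\sum_{k\in\mathbb Z}|\Delta(k/M,m)|\le\frac C{|m|^{3/2}}\quad(m\ne0). \tag{12}$$

The first sum governs what happens when we move the cells. The second governs what happens when we rotate the particles inside one cell.

**Lemma 3.** (a) *For every charge $D$,*

$$\int_0^1(F-F_{M,s})(D)\,ds=\sum_k|\hat D(k)|^2\,\frac1M\sum_m\Delta(k/M,m).$$

(b) *Given distinct $y_1,\dots,y_L\in\mathbb T$, put $p_m=\sum_ie^{2\pi imy_i}$. Let $D^\theta$ consist of unit masses at the points $s+\{y_i+\theta\}/M$, minus the density $LM$ on $I_0$, where braces denote the fractional part. Then*

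$$\int_0^1(F-F_{M,s})(D^\theta)\,d\theta=\sum_{m\ne0}|p_m|^2\,\frac1M\sum_k\Delta(k/M,m).$$

*Proof.* Let $T(x)=(1-M|x|)_+$ for $|x|\le\frac12$. Then $\hat T(k)=\sigma(k/M)/M$. We use $\sum_m\sigma(u-m)=1$ and $\sum_k\hat T(k)=T(0)=1$.

(a) Two points at distance $|x|$ share a cell with probability $T(x)$. The kernel $\psi(x)=g(x)-T(x)g(Mx)$ is continuous on $\mathbb T$, with $\psi(0)=\log M$. So the term $L\log M$ restores the diagonal, and the left side is the unrestricted integral $\iint\psi(x-y)\,dD\,dD$. Finally,

$$\hat\psi(k)=\gamma(k)-\sum_m\gamma(m)\hat T(k-mM)=\frac1M\sum_m\Delta(k/M,m).$$

(b) Suppose that the cell coordinates of two points differ by $y\in(0,1)$ modulo $1$. After the rotation their actual difference is $y$ with probability $1-y$, and $y-1$ with probability $y$. The relevant kernel is therefore

$$\tilde\psi(y)=(1-y)\,g\Big(\frac yM\Big)+y\,g\Big(\frac{1-y}M\Big)-g(y).$$

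It is again continuous on $\mathbb T$, with value $\log M$ at $0$. So the left side is the unrestricted integral of $\tilde\psi$ against two copies of $\sum_i\delta_{y_i}-L\,dy$. The $m$th Fourier coefficient of $\tilde\psi$ is

$$M\,\widehat{Tg}(mM)-\gamma(m)=\sum_k\gamma(k)\sigma(k/M-m)-\gamma(m)=\frac1M\sum_k\Delta(k/M,m).$$

Both Fourier series converge absolutely by (12). ∎

Now let the size of the cells be random too. Given $M_0\ge4$ and $\varepsilon>0$, put $q=2^{-\varepsilon}$. Take $M=2^iM_0$ with probability $(1-q)q^i$ for $i\ge0$, and take $s$ uniform. We denote this average by $\langle\,\cdot\,\rangle$, and set

$$\|D\|^2=\sum_{k\ne0}|k|^{-1-\varepsilon}|\hat D(k)|^2 .$$

**Lemma 4.** *There is an absolute constant $\varepsilon\in(0,\frac18]$ such that, for every $M_0\ge4$ and every charge $D$ of total mass zero,*

$$F(D)\ge\langle F_{M,s}(D)\rangle+\tfrac18\|D\|^2 .$$

*Proof.* For $k\ne0$, the coefficient in Lemma 3(a) is $\varphi(|k|/M)/(2|k|)$, where

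$$\varphi(u)=2u\sum_m\Delta(u,m)=1-2u\sum_m\gamma(m)\sigma(u-m).$$

The sum over $k$ of the absolute values of these coefficients is $O(\log M)$, so we may average term by term. It suffices to show that $\langle\varphi(|k|/M)\rangle\ge\frac14|k|^{-\varepsilon}$.

Since $\gamma(m)\le\frac12$, we have $\varphi(u)\ge1-u$. By (12) and $\Delta(u,0)\ge0$, we also have $\varphi(u)\ge-Cu^{-1/2}$. Let $j\ge0$ be the first index for which $|k|/(2^jM_0)\le\frac12$. Use the first bound for $i\ge j$ and the second for $i<j$:

$$\langle\varphi(|k|/M)\rangle\ge\frac{q^j}2-C(1-q)\sum_{i<j}q^i\,2^{-(j-i)/2}\ge q^j\Big(\frac12-C'(1-q)\Big).$$

Here $C'$ does not depend on $\varepsilon\le\frac18$. Choose $\varepsilon$ so small that $C'(1-q)\le\frac14$. Since $M_0\ge4$, we have $2^j\le|k|$, and so $q^j\ge|k|^{-\varepsilon}$. ∎

We fix this $\varepsilon$, and put $\eta=\varepsilon/100$.

### A.3 Upper bound

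Let $D=\nu-N\mu$ and $M_0=\lceil N^{3/4}\rceil$. Very small cells are rare:

$$\big\langle\mathbf 1_{M>N^{4/5}}\log M\big\rangle\le CN^{-\varepsilon/20}\log N\le CN^{-4\eta}. \tag{13}$$

We first show that, for every configuration,

$$\big|\langle S_{M,s}\rangle-S\big|\le CN^{1-4\eta}+CN^{-1/40}\|D\|^2. \tag{14}$$

For $M>N^{4/5}$, use the trivial bound $|S_{M,s}-S|\le CN\log M$ together with (13). For $M\le N^{4/5}$, put $\mu_M(s)=(M/N)\,\nu([s,s+1/M))$ and $f(y)=y\log y$. Then

$$\int_0^1S_{M,s}\,ds-S=N\int_0^1\big(f(\mu_M)-f(\mu)\big)\,ds .$$

Parseval's identity, the Hölder continuity of $\mu$ and the bound $\sigma(u)\le|u|^{-1-\varepsilon}$ give

$$N\int_0^1(\mu_M-\mu)^2\,ds\le\frac{CN}M+\frac2N\sum_{k\ne0}\sigma(k/M)|\hat D(k)|^2\le CN^{1/4}+2N^{-1/10}\|D\|^2 .$$

For $y\ge0$, $0\le y'\le\max\mu$ and $d=|y-y'|$, we have

$$|f(y)-f(y')|\le C(d^{1/2}+d^2)\le C\big(N^{-1/40}+N^{3/40}d^2\big). \tag{15}$$

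The last three displays prove (14).

Put $X_{M,s}=-bF_{M,s}(\nu)-(b-1)S_{M,s}$. For large $N$, Lemma 4, (11) and (14) combine into the pointwise inequality

$$-bF(D)+\frac b{16}\|D\|^2\le(b-1)S+\langle X_{M,s}\rangle+CN^{1-4\eta}. \tag{16}$$

There are at most $(MN)^{\min(M,N)}$ choices of occupation numbers. So (10) gives

$$\frac1{N!}\int e^{X_{M,s}}\,dx\le e^{c_M},\qquad c_M=\kappa N+C\min(M,N)\log(MN).$$

By (13), $\langle c_M\rangle\le\kappa N+CN^{1-4\eta}$. By Jensen's inequality,

$$\frac1{N!}\int e^{\langle X_{M,s}-c_M\rangle}dx\le\Big\langle\frac1{N!}\int e^{X_{M,s}-c_M}dx\Big\rangle\le1 .$$

Integrating the exponential of (16), we conclude that

$$\log\frac1{N!}\int e^{-bF(D)+\frac b{16}\|D\|^2}dx\le(b-1)S+\kappa N+CN^{1-4\eta}. \tag{17}$$

Dropping $\|D\|^2$ gives the upper bound for $K(\mathbb T)$.

The extra term is useful when $\mu=1$. In that case we divide by the exact value (9) and apply Jensen's inequality. For the Dyson gas of $L$ particles this gives

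$$\mathrm E\sum_{m\ne0}|m|^{-3/2}|p_m|^2\le\mathrm E\|D\|^2\le CL^{1-4\eta}. \tag{18}$$

After enlarging $C$, this holds for all $L$.

### A.4 Lower bound

Take $M=\lceil N^{3/4}\rceil$ and $s=0$. Let $a_j=N\int_{I_j}\mu$ if $I_j\subset\Sigma$, and $a_j=0$ otherwise. Only a bounded number of the discarded cells meet $\Sigma$, and each carries mass at most $CNM^{-3/2}=o(1)$. Thus $N-1<\sum_ja_j\le N$ for large $N$. Define occupation numbers by

$$N_0+\dots+N_j=\lceil a_0+\dots+a_j\rceil .$$

They sum to $N$, vanish on the discarded cells, and satisfy $|N_j-a_j|<1$.

Let $\omega$ be the function equal to $MN_j-N\mu$ on $I_j$. Then $|\omega|\le CM$. Its periodic primitive $\Phi(x)=\int_0^x\omega$ is bounded by $1$ at the ends of the cells, and hence by $C$ everywhere. Therefore

$$F(\omega)=\pi\sum_{k\ne0}|\hat\omega(k)||\hat\Phi(k)|\le\pi\|\omega\|_{L^2}\|\Phi\|_{L^2}\le CM .$$

The first inequality of (15), with $d\le CM/N$, also gives $S_{M,0}=S+O(N^{7/8})$.

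Let $\mathrm E$ be the expectation with weight $e^{-bF_{M,0}(\nu)}$ on the configurations having these occupation numbers. Such configurations lie in $\Sigma^N$. So (10) and Jensen's inequality give

$$\log K(\Sigma)\ge(b-1)S+\kappa N-CN^{7/8}-b\,\mathrm E\big[F(\nu-N\mu)-F_{M,0}(\nu)\big]. \tag{19}$$

Under $\mathrm E$ the cells carry independent Dyson gases, each invariant under rotation of its cell. The charges $D_j=\nu|_{I_j}-MN_j\mathbf 1_{I_j}$ are thus independent and have mean zero. Since $\nu-N\mu=\omega+\sum_jD_j$, all cross terms vanish on average. Moreover $F_{M,0}(\nu)=\sum_jF_{M,0}(D_j)$. The expectation in (19) therefore equals

$$F(\omega)+\sum_j\mathrm E\,(F-F_{M,0})(D_j).$$

By Lemma 3(b), (12) and (18), the $j$th term of the sum is at most $CN_j^{1-4\eta}$. By concavity,

$$\sum_jN_j^{1-4\eta}\le M(N/M)^{1-4\eta}\le CN^{1-\eta}.$$

Inserting these bounds in (19) gives the lower bound. This proves Proposition 2, and with it Theorem 1. ∎
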